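# A Computational Threshold for Selective Inference via Marginal Screening in Classification, under Lattice Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** After marginal screening in a Gaussian linear model, the polyhedral lemma gives a fast test that is valid for every fixed design, conditionally on the selected variables. We ask whether logistic regression admits a powerful test of this kind. Suppose that $K$ of $d$ variables are retained, with $d$ polynomial in the sample size $n$. We assume that continuous learning with errors is hard, as follows from the worst-case quantum hardness of lattice problems. For $n^{1/2+\epsilon}\le K=o(n/\log n)$, we prove that every polynomial-time test valid for all designs has asymptotic power at most its level on a low-rank Gaussian factor design with small nonzero means, even against a coefficient of constant size. On the same design, a valid exponential-time test detects a coefficient of order $\sqrt{(\log d)/n}$. A polynomial gap remains when the means are zero. If selection events of probability below $d^{-2K}$ are exempted from the validity requirement, the exponent $1/2$ is sharp: the polynomial-time detection boundary jumps there from order $\sqrt{(\log d)/n}$ to order $\sqrt{K(\log d)/n}$. Validity presumes a bounded linear predictor and a selected model containing the true one. Power is evaluated in the worst case over a class of Gaussian designs in which the tested variable is independent of the others and is the only active one.

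## 1 Introduction

Classification problems in genomics and text analysis often have far more variables than observations. A common first step is marginal screening, which keeps the $K$ variables having the largest inner products with the response. Tests subsequently applied to those variables must account for the fact that the same labels were used to choose them.

There are three standard ways to do so. *Data splitting* reserves part of the sample for testing (Wasserman and Roeder, 2009). *Simultaneous inference* enlarges the critical value to protect against all possible selections (Berk et al., 2013). *Selective inference* uses the whole sample and conditions on the selection that occurred (Fithian et al., 2014; Lee et al., 2016). For Gaussian responses the last approach is exact, fast, and free of distributional assumptions on the design (Lee and Taylor, 2014).

Umezu and Takeuchi (2019) proposed a counterpart for logistic regression. Their asymptotic justification assumes $K^3=o(n)$, a well-conditioned selected design, and weak correlation between selected and unselected variables. Their experiments led them to suggest that the first and third conditions could be weakened. The underlying question is whether some efficient method can do for binary responses what the polyhedral lemma does for Gaussian ones.

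Our main contribution is a negative answer under a standard lattice assumption, together with the model size at which the obstruction begins. The table gives the smallest coefficient that a valid selective test can detect when $K=\lfloor n^\tau\rfloor$ and $d\ge n$ is polynomial in $n$.

| | $0<\tau<1/2$ | $1/2<\tau<1$ |
|---|---|---|
| Unlimited computation | $\sqrt{(\log d)/n}$ | $\sqrt{(\log d)/n}$ |
| Polynomial time | $\sqrt{(\log d)/n}$ | $\sqrt{K(\log d)/n}$ |

Here validity is required for every fixed design, every null parameter in the selected model with a bounded linear predictor, and every selection event of probability at least $d^{-2K}$. Power is measured in the worst case over the Gaussian designs of Section 3, with one active variable that is independent of the rest.

The lower right entry is attained by a Scheffé-type test. Thus, above $\sqrt n$, efficient selective inference has no better worst-case rate than this form of simultaneous inference. If validity is required on *every* selection event, polynomial-time tests have trivial worst-case power there even against a coefficient equal to one.

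The hard design is a low-rank Gaussian factor model with vanishing pairwise correlations and means of size $o(n^{-1/2})$. If the means are exactly zero, we prove hardness for coefficients up to $K/n^{1+\epsilon}$. On both designs the problem is easy with Gaussian responses, and data splitting succeeds with binary responses.

Section 2 reviews earlier work, and Section 3 fixes the model and assumptions. Section 4 states the results and describes the tests. Section 5 contains the proofs, and Section 6 discusses what remains open.

### Notation

The rows and columns of $X\in\mathbb R^{n\times d}$ are $x_i$ and $\tilde x_j$. The matrix $X_S$ consists of the columns in $S$, and $X_{-1}$ omits the first column. For binary vectors, $|y|$ is the number of ones and $\operatorname{dist}$ is Hamming distance. The distance from $u\in\mathbb R$ to the nearest integer is $\|u\|_{\mathbb T}$. We write "whp" for "with probability tending to one". Positive constants $c,C$ depend only on quantities declared fixed and may change between occurrences.

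## 2 Selective Inference and Related Works

### 2.1 Selective Inference in Linear Regression Model

Suppose that $y\sim \mathrm N(\mu,I_n)$ and that the target is $\eta^\top\mu$. Conditioning on the component of $y$ orthogonal to $\eta$ confines $y$ to a line. The event that screening returns a given set with given signs is a polyhedron, which meets this line in an interval. The conditional law of $\eta^\top y$ is therefore a truncated normal law (Lee and Taylor, 2014; Lee et al., 2016).

### 2.2 Related Works

Neufeld et al. (2026) review conditional inference, and He and Liu (2026) study sampling methods for intractable selection events. Hardt and Ullman (2014) proved a cryptographic barrier to answering many adaptively chosen statistical queries. Our problem has one selection step and one test. Hardness results involving regression designs include Wang et al. (2016) on certifying restricted isometry and Gupte et al. (2024) on sparse linear regression.

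Our reduction starts from the continuous learning with errors problem of Bruna et al. (2021) and adapts their rejection sampling device. The idea that a subset sum of noisy samples can carry a hidden message is that of Regev's (2009) cryptosystem. Goldwasser et al. (2022) used the same continuous problem to hide backdoors in Gaussian random features.

### 2.3 Beyond Normality

Tian and Taylor (2017) and Tibshirani et al. (2018) study the truncated normal pivot under non-Gaussian errors. For generalized linear models, available methods use linearization (Taylor and Tibshirani, 2018; Shen et al., 2026), sampling from the selection event (Duchemin and de Castro, 2022), or added noise (Perry et al., 2026). Nakamura (2026) treats classification trees. Fithian et al. (2014, Section 6.3) observed that conditioning exactly on a nuisance statistic can determine a binary response vector. To our knowledge, none of these works gives a computational lower bound for all valid tests.

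Our lower bound works as follows. In a factor model, the selected set locates the direction of the factor scores with accuracy roughly $1/K$. Changing one label moves that direction by about $n^{-1/2}$. When $K$ exceeds $\sqrt n$ by a polynomial factor, selection can therefore resolve arithmetic structure in the design. We hide such structure so that the selected set encodes the sufficient statistic for the tested coefficient. A valid test has no power on this modified design. An efficient test cannot distinguish it from the Gaussian design, and so has no power there either.

## 3 Setting and Assumptions

### 3.1 Marginal Screening and Selection Event

Given $X$, the responses $y_i\in\{0,1\}$ are independent, with
$$
\mathrm P_\beta(y_i=1)=\psi'(x_i^\top\beta),\qquad \psi(u)=\log(1+e^u).
$$
As in Umezu and Takeuchi (2019), put $z(y)=X^\top y$, and let $\hat S(y)$ index the $K$ largest values of $|z_j(y)|$. Ties go to the smaller index. The selection events are $E_S=\{y:\hat S(y)=S\}$.

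We test $\beta_1=0$ when variable 1 is selected, and write $T(y)=z_1(y)$. Let $S^-(y)$ be the set of $K-1$ variables obtained by screening $X_{-1}$. Then
$$
1\in\hat S(y)\iff \hat S(y)=S^-(y)\cup\{1\}
\iff |T(y)|\ge\max_{k\notin S^-(y)\cup\{1\}}|z_k(y)|. \tag{1}
$$

### 3.2 Selective Test

Fix $\alpha\in(0,1)$ and $\xi>0$. A test is a possibly randomized function $\varphi(X,y)\in\{0,1\}$ that vanishes unless $1\in\hat S(y)$.

**Definition.** A test is *$(\alpha,h)$-valid* if
$$
\mathrm P_\beta(\varphi=1\mid\hat S=S)\le\alpha
$$
for every $X\in\mathbb R^{n\times d}$, every nonempty $E_S$ with $1\in S$, and every $\beta$ such that
$$
\operatorname{supp}(\beta)\subseteq S\setminus\{1\},\qquad
\max_i|x_i^\top\beta|\le\xi,\qquad \mathrm P_\beta(E_S)\ge e^{-h}.
$$

The case $h=\infty$ is ordinary selective type I error control. We always take
$$
h\ge h_0:=2K\log d.
$$
There are at most $d^K$ selection events, so the exempted events have total probability at most $e^{-h/2}$.

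We use the following conditions.

**(A1)** $n\le d\le n^A$ for a fixed $A$, $K\ge2$, and $K\log d=o(n)$.

**(A2)** When power is evaluated, $\beta=(\theta,0,\ldots,0)^\top$ with $0\le\theta\le1$, and the rows of $X$ are independent draws from a law $G\in\mathcal G$. The class $\mathcal G$ consists of the Gaussian laws, possibly singular, under which $x_{i1}\sim\mathrm N(0,1)$ is independent of the other coordinates and, for distinct $k,l\ge2$,
$$
|\mathrm E x_{ik}|\le n^{-1/2},\qquad
\operatorname{Var}(x_{ik})\le2,\qquad
\operatorname{Var}(x_{ik}\pm x_{il})\ge\tfrac12.
$$

We write $\operatorname{Pow}(\varphi;G,\theta)$ for the rejection probability under (A2). This condition plays no part in validity.

**(A3)** Fix any $b>0$, and draw $w$ uniformly from the unit sphere in $\mathbb R^m$. A *planted source* produces independent samples
$$
(f,\ \zeta\bmod1),\qquad \zeta=\sqrt m\,w^\top f+e,\qquad
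f\sim\mathrm N(0,I_m),\quad e\sim\mathrm N(0,m^{-2b}).
$$
A *null source* replaces the second component by an independent uniform variable. Every polynomial-size circuit family that receives polynomially many samples distinguishes the two sources with advantage $m^{-\omega(1)}$.

This is hardness of continuous learning with errors. Bruna et al. (2021) give a quantum polynomial-time reduction to this problem from the worst-case lattice problems GapSVP and SIVP with polynomial approximation factors. In their normalization, the reduction needs a frequency of at least $2\sqrt m$ and a polynomially bounded ratio of frequency to noise width. Ours are $\sqrt{2\pi m}$ and $\sqrt{2\pi}\,m^{-b}$. As is customary for this problem, we suppress the rounding of real numbers in algorithms.

## 4 Main Results and Proposed Methods

### 4.1 Limits of Polynomial-Time Tests

Fix $\epsilon\in(0,1/2)$ and put
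$$
m=\lceil n^{\epsilon/10}\rceil,\qquad J=\lceil30\log n\rceil,\qquad M=Jm.
$$
Draw independent loadings $g_2,\ldots,g_d\sim\mathrm N(0,I_{M+1})$. For $\kappa\in\{0,1\}$, let $G_{\kappa,g}$ be the law, given these loadings, of a row generated by
$$
x_{i1}\sim\mathrm N(0,1),\qquad
x_{ik}=\frac1{\sqrt M}\,g_k^\top
\begin{pmatrix}\kappa n^{-1/2}\\ f_i\end{pmatrix}
\quad(k\ge2), \tag{2}
$$
where $f_i\sim\mathrm N(0,I_M)$ is independent of $x_{i1}$.

Since $\log d=o(M)$, whp over the loadings all variances are $1+o(1)$, all pairwise correlations are $o(1)$, and all means are $o(n^{-1/2})$. In particular, $G_{\kappa,g}\in\mathcal G$ whp. The means vanish when $\kappa=0$.

**Theorem 1.** *Assume (A1)–(A3), $K\ge n^{1/2+\epsilon}$, and $h_0\le h\le\infty$. Let $\varphi$ run in polynomial time and be $(\alpha,h)$-valid for all large $n$. Then*
$$
\mathrm E_g\operatorname{Pow}(\varphi;G_{\kappa,g},\theta)\le\alpha+o(1)
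$$
*in each of the following cases:*

*(a) $\kappa=0$ and $\theta\le K/n^{1+\epsilon}$;*

*(b) $\kappa=1$ and $\theta\le\min\{1,\sqrt{h/n}\}$.*

*In either case, $\inf_{G\in\mathcal G}\operatorname{Pow}(\varphi;G,\theta)\le\alpha+o(1)$.*

**Remark 1.** The proof uses validity only at $\beta=0$. Tests of level $\alpha+o(1)$ are covered by slightly increasing $\alpha$. The conclusion also holds if validity is promised only under a condition on $(X,S)$ that can be checked in polynomial time and that holds whp under (2). To see this, multiply the test by the indicator of the condition.

### 4.2 A Test with Unlimited Computation

Suppose that $S=\hat S(y)$ contains 1. Let $Q\in\mathbb R^{n\times r}$ be an orthonormal basis of the column space of $X_{S\setminus\{1\}}$, chosen as a function of that matrix. If $r=0$, the operations involving $Q$ are omitted. Put $B=\lceil4/\alpha\rceil$.

Let $D$ consist of the vectors $y'\in E_S$ that agree with $y$ outside the first $\lfloor n/8\rfloor$ coordinates and satisfy, coordinatewise,
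$$
\lfloor n^2Q^\top y'\rfloor=\lfloor n^2Q^\top y\rfloor.
$$
Draw $B$ independent uniform copies from $D$. Reject if $T(y)$ is strictly larger than all their $T$-values, or strictly smaller than all of them.

**Theorem 2.** *Assume (A1). This test is $(\alpha,\infty)$-valid for large $n$. Under (A2), its power tends to one uniformly over $G\in\mathcal G$ and $C\sqrt{(\log d)/n}\le\theta\le1$, for a sufficiently large constant $C$.*

### 4.3 Polynomial-Time Tests

Define the constrained likelihood map
$$
\hat\gamma(t)=\operatorname*{arg\,max}_{\|Q\gamma\|_\infty\le\xi}
\Bigl\{\gamma^\top t-\sum_i\psi((Q\gamma)_i)\Bigr\},
\qquad L_\xi=\frac1{\psi''(\xi)}.
$$
This is a convex program. Any deterministic feasible approximation within distance one of its solution suffices below and changes only constants in the proofs.

The following algorithm combines the exchangeable Monte Carlo test of Besag and Clifford (1989) with conditioning on a noisy nuisance statistic, as in Barber and Janson (2022).

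> **Algorithm 1: Selective Test by Label Flips**
>
> 1. Put $\sigma=n^{-1/4}$. Draw $U$ uniformly from the ball of radius $\sqrt r$ in $\mathbb R^r$, and set $t=Q^\top y+\sigma U$.
> 2. On $D_t=\{y'\in E_S:\|Q^\top y'-t\|\le\sigma\sqrt r\}$, define $\pi_t(y')\propto\exp\{\hat\gamma(t)^\top Q^\top y'\}$. Use the Metropolis chain for $\pi_t$ that proposes flipping one uniformly chosen label.
> 3. Run $N=\lfloor n/16\rfloor$ steps from $y$ to obtain $y^\circ$.
> 4. From $y^\circ$, make $B$ independent runs of $N$ steps. Reject if $T(y)$ is strictly larger than all the final $T$-values, or strictly smaller than all of them.

We also consider the Scheffé-type test that rejects when
$$
|\tilde x_1^\top(y-\hat\mu)|>(1+L_\xi)\|\tilde x_1\|\sqrt{2h+\log(1/\alpha)},
\qquad \hat\mu=\psi'\bigl(Q\hat\gamma(Q^\top y)\bigr). \tag{3}
$$

**Theorem 3.** *Assume (A1), and evaluate power under (A2). For a sufficiently large constant $C$, the following hold.*

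*(a) If $h_0\le h=o(\sqrt n)$, Algorithm 1 is $(\alpha,h)$-valid for large $n$. Its power tends to one uniformly over $G\in\mathcal G$ and $C\sqrt{(\log d)/n}\le\theta\le1$.*

*(b) If $h_0\le h<\infty$, test (3) is $(\alpha,h)$-valid. Its power tends to one uniformly over $G\in\mathcal G$ and $C\sqrt{h/n}\le\theta\le1$.*

Say that a class of tests has *detection boundary* $\theta_n$ if there are constants $c,C$ with the following properties. Some valid test in the class has worst-case power over $\mathcal G$ tending to one for $C\theta_n\le\theta\le1$. Every valid test in the class has worst-case power at most $\alpha+o(1)$ for $\theta\le c\theta_n$.

**Corollary 1.** *Assume (A1)–(A3), $h=h_0$, and $K=\lfloor n^\tau\rfloor$ for a fixed $\tau\in(0,1)$. The detection boundary of all tests is $\sqrt{(\log d)/n}$. That of polynomial-time tests is $\sqrt{(\log d)/n}$ if $\tau<1/2$, and $\sqrt{K(\log d)/n}$ if $\tau>1/2$.*

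**Remark 2.** In the setting of Theorem 1, two related problems are easy. With responses $y\sim\mathrm N(X\beta,I_n)$, the polyhedral test detects $\theta\ge C\sqrt{(\log d)/n}$. With binary responses, data splitting detects $\theta\ge C\sqrt{M/n}$ in polynomial time. Both claims are verified in Section 5.5.

## 5 Theoretical Analysis

### 5.1 Preliminary Lemmas

**Lemma 1.** *Let $y$ have independent Bernoulli coordinates with mean vector $\mu$, and let $Q$ have $r$ orthonormal columns. Then*
$$
\mathrm E\exp\|Q^\top(y-\mu)\|^2\le2^{r/2}.
$$
*If $r\le h$ and $\mathrm P(E)\ge e^{-h}$, the same expectation conditional on $E$ is at most $e^{2h}$.*

*Proof.* For an independent $Z\sim\mathrm N(0,I_r)$, Hoeffding's lemma gives
$$
\mathrm E e^{\|Q^\top(y-\mu)\|^2}
=\mathrm E e^{\sqrt2Z^\top Q^\top(y-\mu)}
\le\mathrm E e^{\|Z\|^2/4}=2^{r/2}.
$$
Dividing by $\mathrm P(E)$ gives the second claim. ∎

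The next lemma is a screening analogue of consistent reconstruction in one-bit sensing (Jacques et al., 2013).

**Lemma 2.** *With the dimensions of Theorem 1, the loadings have the following property whp. Suppose that, for two nonzero vectors $v,v'$, the $K-1$ largest values of $|g_k^\top v|$ and of $|g_k^\top v'|$ occur at the same indices, without ties. Then the sine $s$ of the angle between $v$ and $v'$ satisfies*
$$
s\le CM(\log d)/K.
$$

*Proof.* Let $\nu$ be standard Gaussian measure and $\hat\nu$ the empirical measure of the loadings. The sets $\{g:|g^\top v|\ge\lambda\}$, together with their pairwise symmetric differences, form a class of VC dimension $O(M)$. The Vapnik–Chervonenkis relative deviation inequality (Boucheron et al., 2005, Theorem 5.1) implies that whp every set $\mathcal A$ in this class satisfies
$$
\nu(\mathcal A)\le2\hat\nu(\mathcal A)+\delta,\qquad
\hat\nu(\mathcal A)\le2\nu(\mathcal A)+\delta,\qquad
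\delta=CM(\log d)/d.
$$

Normalize $v,v'$ to unit length. Choose $\mathcal A=\{|g^\top v|\ge\lambda\}$ and $\mathcal A'=\{|g^\top v'|\ge\lambda'\}$ to contain exactly the common $K-1$ loadings. Since $M\log d=o(K)$ and $K=o(d)$,
$$
\nu(\mathcal A\triangle\mathcal A')\le\delta,\qquad
K/(4d)\le\nu(\mathcal A)=o(1).
$$
In particular, $\lambda\ge1/2$ for large $n$.

Let $g,g^*$ be standard Gaussian vectors that have the same component along $v'$ and independent orthogonal components. Put $Z=g^\top v$ and $Z^*=g^{*\top}v$. Then
$$
Z^*=(1-s^2)Z+s\sqrt{2-s^2}\,Z',
$$
where $Z'$ is standard normal and independent of $Z$. For $s>0$, consider the event
$$
\lambda\le Z\le\lambda+s/8,\qquad -1/2<\sqrt{2-s^2}\,Z'<-1/8.
$$
The normal hazard rate is bounded below on $[0,\infty)$, so this event has probability at least $cs\,\nu(\mathcal A)$. On it, $g\in\mathcal A$ and $g^*\notin\mathcal A$. The two vectors have the same membership in $\mathcal A'$, so one of them belongs to $\mathcal A\triangle\mathcal A'$. Hence $cs\,\nu(\mathcal A)\le2\delta$. ∎

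### 5.2 Proof of Theorem 1

In both cases $\theta\le\min\{1,\sqrt{h/n}\}$.

**Step 1: An indistinguishable design.** Take $J$ independent sources from (A3), with $b=40/\epsilon$. Their noise has standard deviation at most $n^{-4}$.

Draw $\tilde x_1\sim\mathrm N(0,I_n)$, and generate $y$ from $\tilde x_1$ with coefficient $\theta$. Independently, for $l=1,\ldots,J$, draw
$$
\omega_l\sim\mathrm N(0,n^2),\qquad \omega_l'\sim\mathrm{Unif}(0,1).
$$
For each $(i,l)$, read fresh samples from source $l$ until the second component is within $n^{-4}$ of $\omega_lx_{i1}+\omega_l'$ modulo one. Denote the first component of the accepted sample by $f_{il}$. Concatenate these vectors into $f_i\in\mathbb R^M$, and let $F$ have rows $f_i^\top$. Finally draw independent loadings and form $X$ by (2).

With null sources, this is exactly the Gaussian experiment in the theorem. With planted sources, let $w_l$ be the secrets and $\zeta_{il},e_{il}$ the variables belonging to the accepted samples. In both experiments, $y$ follows the logistic model conditionally on all the other variables.

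Let $p$ be the density of $\mathrm N(0,L^2)$, where $L^2=m+m^{-2b}$. Poisson summation gives, uniformly in $a\in\mathbb R$ and $|u|\le1/2$,
$$
\sum_{j\in\mathbb Z}p(a+j)e^{2\pi\mathrm i u(a+j)}
=\sum_{j\in\mathbb Z}e^{-2\pi^2L^2(u-j)^2}e^{2\pi\mathrm i ja}
=e^{-2\pi^2L^2u^2}+O(e^{-m}).
$$
Integrate over the acceptance window. Taking $u=0$ shows that the acceptance probability is at least $n^{-4}$. Dividing by that probability gives
$$
\mathrm E\bigl[e^{2\pi\mathrm i u\zeta_{il}}\mid\tilde x_1,y,\omega_l,\omega_l'\bigr]
=e^{-2\pi^2L^2u^2}+O(e^{-m}). \tag{4}
$$
Under this conditioning the $\zeta_{il}$ are independent over $i$, because their laws do not depend on $w_l$.

Stopping each search after $n^5$ samples changes either experiment with probability $o(1)$. The construction then takes time polynomial in $m$. Replacing the $J=O(\log m)$ sources one at a time and applying (A3) yields:

> (∗) Every event of $(\tilde x_1,F,g,y)$ that can be checked in randomized polynomial time has the same probability, up to $o(1)$, in the Gaussian and planted experiments.

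It therefore suffices to bound the rejection probability in the planted experiment, which we consider from now on. The following bounds hold whp in the Gaussian experiment, and hence here by (∗):
$$
\begin{gathered}
\|\tilde x_1\|^2\le1.2n,\qquad \|F\|_{\rm op}\le2\sqrt n,\qquad
\|F^\top\mathbf1\|\le2\sqrt{nM},\\
|y|>0.45n,\qquad 1\le\|F^\top y\|\le2\sqrt{nM}.
\end{gathered} \tag{5}
$$
Gaussian tails and the acceptance bound also give $|e_{il}|\le n^{-3}$ and $|\omega_l|\le n^2$ for all $i,l$ whp.

Put $N_l(y')=\sum_i y_i'\zeta_{il}$. Simultaneously for all binary $y'$, we then have
$$
\bigl\|N_l(y')-\omega_lT(y')-\omega_l'|y'|\bigr\|_{\mathbb T}\le n^{-3},
\qquad
\Bigl|N_l(y')-\sqrt m\,w_l^\top\sum_i y_i'f_{il}\Bigr|\le n^{-2}. \tag{6}
$$
In particular, $|N_l(y)|\le n^2$.

**Step 2: The numbers $N_l(y)$ encode $T(y)$, even after rescaling.** We claim that whp there is no triple $(\rho,T',q)$ with
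$$
|\rho|\le n,\qquad |T'|\le2n,\qquad
q\in\{1,\ldots,\lfloor0.9n\rfloor\},\qquad |T'-T(y)|\ge2/n,
$$
for which
$$
\|V_l\|_{\mathbb T}\le\tfrac18\quad\text{for all }l,
\qquad V_l:=\rho N_l(y)-\omega_lT'-\omega_l'q. \tag{7}
$$

Round $\rho$ and $T'$ toward zero on a grid of mesh $n^{-3}$. This changes each $V_l$ by at most $2/n$. It is thus enough to exclude $O(n^9)$ fixed triples with $|T'-T(y)|\ge1/n$, using tolerance $1/6$ in (7).

Fix one such triple, and condition only on $(\tilde x_1,y)$, with $|y|>0.45n$. Write $\rho=j+u$, where $j$ is an integer and $|u|\le1/2$. The first inequality in (6) holds surely and gives
$$
V_l\equiv uN_l(y)+\omega_l\{jT(y)-T'\}+\omega_l'(j|y|-q)+O(n^{-2})\pmod1.
$$
By (4), uniformly over the triples,
$$
\mathrm E e^{2\pi\mathrm iV_l}
=e^{-2\pi^2L^2|y|u^2}\,
e^{-2\pi^2n^2\{jT(y)-T'\}^2}\,
\mathbf1\{j|y|=q\}+o(1).
$$
Since $1\le q<2|y|$, the indicator can be nonzero only for $j=1$. In that case the second factor is at most $e^{-2\pi^2}$. Therefore, for large $n$,
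$$
\mathrm P(\|V_l\|_{\mathbb T}\le1/6)
\le\tfrac23\,\mathrm E(1+\cos2\pi V_l)\le0.7.
$$
The $V_l$ are conditionally independent. The union bound $O(n^9)\,0.7^J=o(1)$ proves the claim.

**Step 3: The selected set determines $T$.** Define
$$
v(y')=\begin{pmatrix}\kappa|y'|/\sqrt n\\F^\top y'\end{pmatrix},
\qquad R=Kn^{-\epsilon/2}.
$$
Then $z_k(y')=M^{-1/2}g_k^\top v(y')$ for $k\ge2$. Almost surely, these scores have no ties in absolute value for any $y'\ne0$. Note also that $\sqrt{nM}=o(R)$ and $R\le n$.

Let $\mathcal N$ contain $y'=0$ and all $y'$ with $|y'|>0.9n$. If $\kappa=0$, also include all $y'$ with $\|v(y')\|>R$. This set does not depend on $y$.

Suppose that $1\in\hat S(y)$, and take any $y'\in E_{\hat S(y)}\setminus\mathcal N$. By (1) and Lemma 2,
$$
v(y')=\rho v(y)+\Delta,\qquad
\|\Delta\|\le s\|v(y')\|,\qquad s=CM(\log d)/K.
$$

We have $\|v(y')\|\le R$ in both cases. For $\kappa=0$ this follows from the definition of $\mathcal N$. For $\kappa=1$, (5) gives $\|v(y')\|\le6|\rho|\sqrt{nM}$, and comparison of the first coordinates gives
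$$
0.45|\rho|\sqrt n\le\sqrt n+6s|\rho|\sqrt{nM}.
$$
As $s\sqrt M\to0$, it follows that $|\rho|\le3$ and $\|v(y')\|\le18\sqrt{nM}\le R$.

Taking $\Delta$ orthogonal to $v(y)$, we also have $|\rho|\le R\le n$. Now (6) implies
$$
\bigl\|\rho N_l(y)-\omega_lT(y')-\omega_l'|y'|\bigr\|_{\mathbb T}
\le\sqrt m\,sR+O(n^{-1})=o(1),
$$
because $\sqrt m\,sR\le Cm^{3/2}n^{-\epsilon/2}\log^2n$. Since $|T(y')|\le2n$, Step 2 applies. Thus whp, whenever $1\in\hat S(y)$,
$$
|T(y')-T(y)|<2/n\qquad\text{for every }y'\in E_{\hat S(y)}\setminus\mathcal N. \tag{8}
$$

**Step 4: The exceptional set is negligible under the conditional null.** The observed selection event may be very rare under the null, so a small unconditional probability for $\mathcal N$ is not enough.

Condition on everything except $y$, and suppose that the first line of (5) holds. Write $\mathrm P_\theta$ for the law of $y$. Then $\mathrm P_0$ is uniform on the cube. By Cauchy–Schwarz, every set $\mathcal A$ satisfies
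$$
\mathrm P_\theta(\mathcal A)^2
\le\mathrm P_0(\mathcal A)\prod_i\{1+\tanh^2(\theta x_{i1}/2)\}
\le\mathrm P_0(\mathcal A)e^{0.3n\theta^2}. \tag{9}
$$

Hoeffding's inequality bounds the null probability of $\{y'=0\}\cup\{|y'|>0.9n\}$ by $2e^{-0.32n}$. If $\kappa=0$ and $\|v(y')\|>R$, the projection of $y'-\mathbf1/2$ onto the column space of $F$ has squared norm at least $R^2/(16n)$. Lemma 1 therefore gives
$$
\mathrm P_0(\mathcal N)\le2e^{-0.32n}+\mathbf1\{\kappa=0\}\,2^{M/2}e^{-R^2/(16n)}.
$$
In case (a), both $M$ and $n\theta^2$ are $o(R^2/n)$, and $R^2/n\ge n^\epsilon$. Hence, in both cases,
$$
n\,\mathrm P_0(\mathcal N)e^{0.3n\theta^2}\to0.
$$

The union of the events $E_S$ with $\mathrm P_0(\mathcal N\mid E_S)>1/n$ has null probability at most $n\mathrm P_0(\mathcal N)$. The union of those with $\mathrm P_0(E_S)<e^{-h}$ has null probability at most $e^{-h/2}$. Applying (9) and $n\theta^2\le h$, we conclude that whp under $\mathrm P_\theta$ we have $y\notin\mathcal N$, and $S=\hat S(y)$ satisfies
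$$
\mathrm P_0(\mathcal N\mid E_S)\le1/n,\qquad \mathrm P_0(E_S)\ge e^{-h}. \tag{10}
$$

**Step 5: Validity bounds power.** Consider a set $S\ni1$ that satisfies (10) and for which $T$ varies by at most $4/n$ on $E_S\setminus\mathcal N$. The likelihood ratio $d\mathrm P_\theta/d\mathrm P_0$ is proportional to $e^{\theta T}$. Validity for the present design gives
$$
\mathrm P_\theta(\varphi=1\mid E_S\setminus\mathcal N)
\le e^{4/n}\mathrm P_0(\varphi=1\mid E_S\setminus\mathcal N)
\le\frac{e^{4/n}\alpha}{1-1/n}.
$$
By (8) and Step 4, all other outcomes contribute $o(1)$ to the rejection probability. The planted rejection probability is therefore at most $\alpha+o(1)$, and (∗) transfers this bound to the Gaussian experiment. The assertion about the infimum follows because $G_{\kappa,g}\in\mathcal G$ whp. ∎

### 5.3 Proof of Theorem 2

Under (A2), put $W_i=(2y_i-1)x_{i1}$. The vector $y$ is uniform on the cube, and $y$, $(W_i)$ and $X_{-1}$ are mutually independent. The $W_i$ are independent and sub-Gaussian, with density $2\phi(w)\psi'(\theta w)$, where $\phi$ is the standard normal density. Their mean satisfies
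$$
a_\theta=\mathrm E[x_{11}\tanh(\theta x_{11}/2)],\qquad
c\theta\le a_\theta\le\theta/2.
$$
In the next lemma, $Q$ is the basis associated with $S^-(y)$.

**Lemma 3.** *Assume (A1) and (A2), and fix $c_0>0$. Generate at most $n^2$ vectors $y'$ from $(X_{-1},y)$ and independent randomness, each satisfying*
$$
\operatorname{dist}(y,y')\le n/8,\qquad S^-(y')=S^-(y),\qquad
\|Q^\top(y'-y)\|\le1.
$$
*If $\theta\ge C_0\sqrt{(\log d)/n}$ with $C_0$ sufficiently large, the following hold whp, uniformly in $G$ and $\theta$. Variable 1 is selected at $y$ and at every $y'$. Moreover, $T(y')<T(y)$ whenever $\operatorname{dist}(y,y')\ge c_0n$.*

*Proof.* We have
$$
T(y)=\sum_{i:y_i=1}W_i,\qquad T(y)-T(y')=\sum_{i:y_i\ne y_i'}W_i.
$$
The index sets are independent of $(W_i)$. Whp, all these sums are within $C\sqrt{n\log n}$ of their conditional means, and $|y|\ge0.45n$. For large $C_0$, this proves the last assertion and shows that $T(y)$ and every $T(y')$ are at least $a_\theta n/4$.

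Gaussian tails give $\max_{j\ge2}\{|z_j(y)|+\|\tilde x_j\|\}\le C\sqrt{n\log d}$ whp. For $j\in S^-(y)$ and $k\notin S^-(y)\cup\{1\}$,
$$
|z_k(y')|\le|z_j(y')|
\le|z_j(y)|+\|\tilde x_j\|\,\|Q^\top(y'-y)\|
\le C\sqrt{n\log d}.
$$
This is less than $a_\theta n/4$ for large $C_0$, and the same holds at $y$. Apply (1). ∎

*Validity.* The sets $D$ partition $E_S$. Under an admissible null, $X\beta=Q\gamma$ with $\|\gamma\|\le\xi\sqrt n$. On each $D$, the probability mass function therefore varies by a factor of at most
$$
\exp(\|\gamma\|\sqrt r/n^2)\le e^{\xi/n}.
$$
If $y$ were uniform on $D$, exchangeability would bound the rejection probability by $2/(B+1)$. The actual probability is at most $2e^{\xi/n}/(B+1)\le\alpha$ for large $n$.

*Power.* Define $D^-$ like $D$, replacing $y'\in E_S$ by $S^-(y')=S^-(y)$. Put $n_0=\lfloor n/8\rfloor$. Given $X_{-1}$ and the last $n-n_0$ labels, these sets partition $2^{n_0}$ equally likely vectors into at most
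$$
d^K(3n^{5/2})^K=e^{o(n)}
$$
classes. Hence $D^-$ has at least $2^{0.9n_0}$ elements whp. A Hamming ball of radius $n_0/10$ has at most $2^{n_0/2}$ elements. Thus $B$ uniform draws from $D^-$ are whp all at distance at least $n_0/10$ from $y$.

By Lemma 3, these draws whp belong to $D$ and have $T$-values below $T(y)$. Generate the test's copies by rejection sampling from $D^-$. Whp every first proposal is accepted, and the test rejects. ∎

### 5.4 Proof of Theorem 3

The objective defining $\hat\gamma$ is $\psi''(\xi)$-strongly concave on its feasible set. Hence $\hat\gamma$ is $L_\xi$-Lipschitz. Under an admissible null with $X\beta=Q\gamma$ and $\mu=\mathrm Ey$, we also have $\hat\gamma(Q^\top\mu)=\gamma$. Consequently,
$$
\|\hat\gamma(Q^\top y)-\gamma\|\le L_\xi\|Q^\top(y-\mu)\|. \tag{11}
$$

**Lemma 4.** *Under such a null, let $E$ be any event with probability at least $e^{-h}$, where $r\le h=o(\sqrt n)$. Define $\pi_t$ using $E$ in place of $E_S$. For large $n$,*
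$$
\mathrm E\bigl[d_{\rm TV}\{\mathcal L(y\mid E,t),\pi_t\}\mid E\bigr]\le C\sigma\sqrt h.
$$

*Proof.* All expectations are conditional on $E$. The true law given $t$ is proportional to $e^{\gamma^\top Q^\top y}$ on $D_t$. Relative to this law, $\pi_t$ has density $\Lambda/\mathrm E[\Lambda\mid t]$, where
$$
\Lambda=\exp\{(\hat\gamma(t)-\gamma)^\top(Q^\top y-t)\}.
$$
By the triangle inequality and Jensen's inequality, the expected total variation distance is at most $\mathrm E|\Lambda-1|$.

Put $\Lambda_0=\exp\{-\sigma(\hat\gamma(Q^\top y)-\gamma)^\top U\}$. The Lipschitz bound gives $|\log(\Lambda/\Lambda_0)|\le L_\xi\sigma^2r$. The vector $U$ is symmetric, is independent of $y$, and satisfies $\mathrm Ee^{a^\top U}\le e^{\|a\|^2/2}$. Thus $\mathrm E\Lambda_0\ge1$. By (11), Lemma 1 and Jensen's inequality,
$$
\mathrm E\Lambda_0^2
\le\mathrm E\exp\{2\sigma^2L_\xi^2\|Q^\top(y-\mu)\|^2\}
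\le\exp(4\sigma^2L_\xi^2h).
$$
Since $\sigma^2h\to0$, we obtain $\mathrm E(\Lambda_0-1)^2\le C\sigma^2h$, which proves the claim. ∎

We also need a bound on the screening gap. Related Gaussian anti-concentration inequalities appear in Belloni et al. (2024).

**Lemma 5.** *Assume (A1), (A2) and $K\log d=o(\sqrt n)$. Whp, uniformly over $\mathcal G$, no single label flip changes $S^-(y)$.*

*Proof.* Given $y$ with $|y|\ge n/4$, the vector $X_{-1}^\top y/\sqrt{|y|}$ has the form $a+Z$, where $a$ is fixed and $Z$ is centered Gaussian. Let $\Gamma$ be the gap between its $(K-1)$th and $K$th largest absolute coordinates.

Let $\Psi(v)$ be the sum of the $K-1$ largest absolute coordinates of $v$. This is a norm, and $\mathrm E\Psi(Z)\le CK\sqrt{\log d}$. Let $\ell$ be the signed indicator of the selected coordinates of $a+Z$, and let $Z'$ be an independent copy of $Z$. For $u>0$, the nonnegative variable
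$$
Y=\Psi(a+Z+uZ')-\ell^\top(a+Z+uZ')
$$
satisfies
$$
\mathrm EY=\mathrm E\Psi(a+\sqrt{1+u^2}\,Z)-\mathrm E\Psi(a+Z)
\le Cu^2K\sqrt{\log d}.
$$

Swap the last selected coordinate $j$ with the first unselected coordinate $k$, using their signs $s_j,s_k$ in $a+Z$. This gives
$$
Y\ge\{u(s_kZ_k'-s_jZ_j')-\Gamma\}_+.
$$
Given $Z$, the variable $s_kZ_k'-s_jZ_j'$ is centered Gaussian with variance at least $1/2$. Hence $\mathrm EY\ge cu\,\mathrm P(\Gamma\le u)$, and
$$
\mathrm P(\Gamma\le u)\le CuK\sqrt{\log d}.
$$
Whp all entries of $X$ are at most $C\sqrt{\log d}$ in absolute value. Taking $u$ to be a sufficiently large multiple of $\sqrt{(\log d)/n}$ finishes the proof. ∎

*Validity in (a).* If the initial vector has law $\pi_t$, reversibility makes it and the $B$ final vectors conditionally independent and identically distributed given $y^\circ$. The rejection probability is then at most $2/(B+1)$. By Lemma 4, the selective type I error is at most
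$$
\alpha/2+C(h/\sqrt n)^{1/2},
$$
which is at most $\alpha$ for large $n$.

*Power in (a).* Consider the reduced algorithm in which $E_S$ is replaced by $\{y':S^-(y')=S^-(y)\}$. Its trajectories depend only on $(X_{-1},y)$ and auxiliary randomness. Call a proposal *blocked* if it leaves the reduced state space.

The first proposal changes $S^-$ with probability $o(1)$, by Lemma 5. Let $q_i^\top$ be row $i$ of $Q$. Translating the ball of radius $\sqrt r$ by a vector $v$ moves at most a fraction $\|v\|$ of its volume outside the ball, since the ratio of its central section to its volume is at most one. The first proposal therefore violates the ball constraint with probability at most
$$
\mathrm E\Bigl[\frac1n\sum_i\frac{\|q_i\|}{\sigma}\Bigr]
\le\frac{\sqrt{K/n}}{\sigma}=o(1).
$$

Given $X_{-1}$, the vector $y$ has the null law with $\gamma=0$. Apply Lemma 4 to each event $\{S^-=S'\}$ of probability at least $e^{-h_0}$. The remaining events have total probability at most $d^{-K}$. Thus the conditional law of the initial state is within expected total variation distance $o(1)$ of the stationary law.

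Markov kernels contract total variation distance. The joint law of $(X_{-1},S^-,t)$ and any later state is consequently within $o(1)$ of the corresponding joint law for $y$, uniformly in the step. Every proposal is therefore blocked with probability $o(1)$, and there are $o_{\rm p}(n)$ blocked proposals in total.

Implement each Metropolis decision with an independent uniform variable. An unblocked proposal is accepted whenever that variable is at most $e^{-\xi}$. Along each path of $2N$ steps from $y$ to a final vector, count the coordinates that are proposed exactly once and whose uniform variable is at most $e^{-\xi}$. This count has expectation at least
$$
2N(1-2N/n)e^{-\xi}\ge cn,
$$
and it concentrates by the bounded differences inequality. After removing blocked proposals, we find that every final vector is whp at distance at least $c_0n$ from $y$, for a constant $c_0>0$.

Apply Lemma 3 to all unblocked proposals. There are $O(n)$ of them, their distance from $y$ is at most $2N\le n/8$, and $\|Q^\top(y'-y)\|\le2\sigma\sqrt K\le1$. Whp, variable 1 is selected at $y$ and at every such proposal. The actual and reduced algorithms then coincide when run with the same randomness. The lemma also places every final $T$-value below $T(y)$, so the test rejects.

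*Part (b).* Let $P_S$ be the projection onto the column space of $X_S$. Under the null, (11) and $\psi''\le1/4$ give
$$
|\tilde x_1^\top(y-\hat\mu)|
\le(1+L_\xi/4)\|\tilde x_1\|\,\|P_S(y-\mu)\|.
$$
By Lemma 1 and Markov's inequality, the conditional probability that $\|P_S(y-\mu)\|^2$ exceeds $2h+\log(1/\alpha)$ is at most $\alpha$. This proves validity.

Under the stated alternatives, variable 1 is selected whp by Lemma 3. Lemma 1 and a union bound over the possible sets $S^-$ give $\|Q^\top(y-\mathbf1/2)\|^2\le3h$ whp. Hence $\|\hat\mu-\mathbf1/2\|\le C\sqrt h$. On the other hand, whp,
$$
\frac{\tilde x_1^\top(y-\mathbf1/2)}{\|\tilde x_1\|}
=\frac{\sum_iW_i}{2\|\tilde x_1\|}\ge c\theta\sqrt n.
$$
Test (3) therefore rejects whp when $\theta$ is at least a sufficiently large multiple of $\sqrt{h/n}$. ∎

### 5.5 Proofs of Corollary 1 and Remark 2

For the corollary, it remains only to prove the lower bound $\sqrt{(\log d)/n}$. Take $G=\mathrm N(0,I_d)$. Given $y\ne0$, the variables $z_k/\sqrt{|y|}$, $k\ge2$, are independent and standard normal. Since $K\le d^\tau$, whp more than $K$ of them exceed $\sqrt{(1-\tau)\log d}$. Meanwhile $|T(y)|\le\theta n/2+O_{\rm p}(\sqrt n)$. If $\theta\le c\sqrt{(\log d)/n}$ with $c$ small, variable 1 is whp not selected, and every test has vanishing power. Theorems 1–3 give the other bounds. ∎

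For the first claim of Remark 2, let $\eta$ be the normalized residual of $\tilde x_1$ on the other selected columns. Since $K-1\ge M+1$, those columns almost surely span the column space of $X_{-1}$. Moving $y$ along $\eta$ therefore changes only $z_1$. For $C\sqrt{(\log d)/n}\le\theta\le1$ with $C$ large,
$$
\eta^\top\tilde x_1\sim\sqrt n,\qquad
\eta^\top y\sim\theta\sqrt n,\qquad z_1\sim\theta n
$$
in probability, and all other scores are at most $\theta n/4$ in absolute value whp. The truncation interval is thus a half-line whose lower endpoint is at least $\theta\sqrt n/2$ below $\eta^\top y$. The truncated normal $p$-value tends to zero.

For the second claim, screen on the first half of the sample. Apply (3) to the second half, replacing $2h$ by the rank of its selected design. The unconditional part of Lemma 1 proves validity. Under (2) this rank is at most $M+2$, and $M\gg\log d$. The power argument for Theorem 3(b), now without the union bound, applies for $C\sqrt{M/n}\le\theta\le1$. ∎

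## 6 Concluding Remarks and Future Research

Under the lattice assumption, selective inference for classification has a computational obstruction that is absent for Gaussian responses on the same designs. Once screening retains $n^{1/2+\epsilon}$ variables, an efficient test cannot be both valid for every design and powerful on all the Gaussian designs considered here. When $K\log d=o(\sqrt n)$, label flips achieve the optimal detection rate, provided that very rare selection events are exempted.

The hard designs have rank below $K$, although the tested coefficient is identifiable. They therefore violate the eigenvalue condition of Umezu and Takeuchi (2019), and we prove no hardness for well-conditioned selected designs. The lower bound also does not apply to guarantees that hold only on average over a known design distribution.

Theorem 1(b) uses small nonzero means together with the uncentered score $X^\top y$. For the mean-zero factor design, our bounds leave the polynomial-time boundary between $K/n^{1+\epsilon}$ and $\sqrt{K(\log d)/n}$. Closing this gap remains open, as does extending the power results to a tested variable that is correlated with the others.
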